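# Discriminators Suffice for Reinforcement Learning with Memory and Complex Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts from images needs memory, and it cannot afford to model every pixel. Contrastive world models are built on this premise. However, the general polynomial guarantees for partially observable reinforcement learning (RL) require either a correct generative model class or policies with short memory. This paper removes both requirements. Suppose that the environment has predictive rank $d$, and that a class $\mathcal G$ of discriminators detects differences between its predictive states. We show that any finite class $\Pi$ of history-dependent policies can then be learned from a number of episodes polynomial in $d$, the horizon, the number of actions, the inverse detection margin and the inverse accuracy, and linear in $\log(|\Pi||\mathcal G|)$. No model, value function, state decoder or optimal policy has to be realizable. As a consequence, an unnormalized observation function of the kind used in contrastive learning suffices to find a globally near-optimal policy in an observable POMDP. We also prove a limit: distractors that are correlated only across adjacent frames can make a five-state task exponentially hard for every algorithm.

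## 1 Introduction

Model-based RL has made visual control practical [2], but natural scenes remain difficult. Consider a robot pushing a box that its own arm often hides. The robot must remember where the box is, while ignoring shadows and background clutter that it could never predict.

Generative world models handle memory by explaining the whole observation sequence. Contrastive Variational Reinforcement Learning (CVRL), due to Ma et al. [1], replaces reconstruction with a function that scores matched state-observation pairs against mismatched ones [3]. Its success raises a basic question: *is the ability to tell states apart enough for sample-efficient control, with no ability to generate observations?* Existing theory does not answer this for agents with memory. Likelihood methods need a model of the observations, and model-free methods generally pay exponentially for the length of the memory.

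This paper gives a positive answer through an algorithm called *Spliced Contrastive Reinforcement Learning* (SCRL). It rests on three facts. First, an error of a critic on matched pairs of past and future must also show up on mismatched pairs. Second, the pasts on which a critic errs can be found by splicing steps from unrelated episodes. Third, an accurate critic can be assembled from replayed observations and a few discriminators.

We obtain polynomial guarantees for arbitrary policy classes (Theorem 1), for actor-critic classes with unbounded memory (Theorem 2), and for observation functions of the CVRL type (Corollary 2). They allow clutter of any complexity that is drawn afresh in each frame. Theorem 3 shows that they cannot extend to arbitrary video backgrounds. All results concern the number of episodes. SCRL is not computationally efficient, and we do not analyze the training objective of CVRL.

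## 2 Related Works

**RL with Generative Models.** Observable partially observable Markov decision processes (POMDPs) can be learned from polynomially many episodes when the observation space is small [4, 5]. Optimistic maximum likelihood extends this to large spaces and to predictive state representations [6, 7, 8]. It requires a model class that contains the true observation distribution, and it pays for the complexity of that class. The discriminator-based method of Sun et al. [21] also assumes a correct model class.

**Model-Free RL with Memory.** Optimistic elimination [9, 22] covers POMDPs with reactive value functions. The closest work is that of Uehara et al. [10], who introduce critics that read future observations. For general policies with a window of $M$ steps, their bounds are exponential in $M$. We adopt their critics and the elimination scheme of [9], and remove the dependence on $M$. Zhang and Jiang [11] show that off-policy evaluation of history-dependent policies is hard for algorithms that query the policy only on observed histories. SCRL also queries it on spliced ones.

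**Agnostic RL.** With a policy class alone, the sample complexity is exponential in the rank, even for memoryless policies [12]. Krishnamurthy et al. [13] obtain polynomial bounds in Block MDPs by building an emulator on sampled observations, using a simulator and an exploratory reset distribution. Our replay models follow that idea and the randomized dynamic programming of Rust [20], but use ordinary episodes. We also borrow functions of the past as instruments [17], barycentric spanners [18], and a coverage counting argument [19].

**RL under Correlated Distractors.** Efroni et al. [14] formalize such distractors when the task state is decodable from one frame. Polynomial bounds are known for nearly deterministic dynamics [14] and with simulator access [15]. Our lower bound concerns tasks whose state is hidden.

## 3 Spliced Contrastive Reinforcement Learning

An episode has $H$ steps. In each, the agent takes one of $A$ actions and then receives an observation from a finite set, whose size never enters our bounds. A *step* is a pair $z=(a,o)$, and $\mathcal Z$ is the set of steps. We write $x\in\mathcal Z^h$ for an arbitrary sequence. We write $\tau\in\mathcal H_h$ for a *history*, meaning a sequence with positive probability under uniformly random actions.

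The environment is an unknown kernel $P(z\mid\tau)=\Pr(o\mid\tau,a)$. A policy $\pi(a\mid x)$ is defined on all sequences, and we abbreviate $\pi(z\mid x)=\pi(a\mid x)$. The goal is to minimize $J(\pi)=\mathbb E^\pi c(\tau_H)$ for a known cost $c:\mathcal Z^H\to[0,1]$. Unknown rewards are covered by including them in the observations.

SCRL works in rounds. It builds candidate critics from replay, tests them on spliced sequences, runs the policy of the most optimistic survivor, and turns that critic into a new test. This section develops the components. Appendix A gives the full algorithm.

### 3.1 Discriminative Observability

An *experiment* at time $h$ is a possibly randomized rule for choosing the remaining actions, together with a score in $[0,1]$. Both depend only on what happens after time $h$. Its *response* $u(\tau)$ is the expected score starting from $\tau\in\mathcal H_h$. Let $\mathcal L_h$ be the linear span of all responses.

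The environment has *rank at most $d$* if $\dim\mathcal L_h\le d$ for all $h$ [16]. A POMDP with $S$ latent states has rank at most $S$, whatever its emissions. A POMDP with continuous states and rank-$r$ transitions has rank at most $rA$.

Prepending a step to an experiment shows that, for every $z$,

$$u\in\mathcal L_{h+1}\quad\Longrightarrow\quad \big[\tau\mapsto P(z\mid\tau)\,u(\tau z)\big]\in\mathcal L_h. \tag{1}$$

Here and below, terms with $P(z\mid\tau)=0$ are zero.

For each $h<H$ the learner has a *probe*: a fixed rule for choosing some further actions, which ignores the first $h$ steps. One uniformly random action is an example. Let $F$ be the segment that the probe produces. A *discriminator* is a function $g(F)\in[0,1]$, and we write $\bar g(\tau)=\mathbb E[g(F)\mid\tau]$.

**Definition.** Let $0<\alpha\le1$. The environment is *$\alpha$-observable by* a finite class $\mathcal G$ if, for all $h<H$, all distributions $\mu,\mu'$ on $\mathcal H_h$ and all responses $u$,

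$$\max_{g\in\mathcal G}\big|\mathbb E_\mu\bar g-\mathbb E_{\mu'}\bar g\big|\ \ge\ \alpha\,\big|\mathbb E_\mu u-\mathbb E_{\mu'}u\big|. \tag{2}$$

Thus any difference that an experiment can detect is weakly detected by some discriminator. The discriminators may discard most of the information that a good policy uses.

**Lemma 1.** *Suppose that the rank is at most $d$, and fix $h$.*

*(a) There are anchors $\tau^1,\dots,\tau^d\in\mathcal H_h$ and a map $b:\mathcal H_h\to[-1,1]^d$ with $u(\tau)=\sum_jb_j(\tau)u(\tau^j)$ for all $u\in\mathcal L_h$.*

*(b) For $h\ge1$, the envelope $\nu_h(z)=\max_{\tau\in\mathcal H_{h-1}}P(z\mid\tau)$ satisfies $\sum_z\nu_h(z)\le dA$.*

*(c) If (2) holds and $h<H$, there are $g_1,\dots,g_d\in\mathcal G\cup\{1\}$ such that every response equals $\sum_k\lambda_k\bar g_k$ for some $\lambda$ with $\|\lambda\|_\infty\le3/\alpha$.*

*Proof.* Every finite set of vectors has a subset that spans it with coefficients in $[-1,1]$: take a basis of maximal absolute determinant and apply Cramer's rule [18]. Applying this to the evaluation functionals on $\mathcal L_h$ gives (a), padded with zero coefficients if necessary. Part (b) follows from $P(z\mid\tau)\le\sum_jP(z\mid\tau^j)$.

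For (c), fix a response $u$ and let $m$ range over signed measures of total mass zero. By (2), the map $(\langle m,\bar g\rangle)_{g\in\mathcal G}\mapsto\langle m,u\rangle$ is a well-defined linear functional of norm at most $1/\alpha$ on a subspace of $\ell_\infty$. By Hahn–Banach, there is $\lambda$ with $\|\lambda\|_1\le1/\alpha$ such that $u-\sum_g\lambda_g\bar g$ is constant. This constant has magnitude at most $1+1/\alpha$. So $u$ has coefficients of total magnitude at most $3/\alpha$ over $\mathcal G\cup\{1\}$. Now express these functions in a maximal-determinant basis chosen among them. ∎

### 3.2 Contrastive Residual Tests

A *candidate* $\theta$ consists of a policy $\pi$, a claimed cost $v\in[0,1]$, and critics $V_h(x,F)\in[-B,B]$ for $0<h<H$, where $B\ge1$. Set $V_0=v$ and $V_H(x,\cdot)=c(x)$, and write $\bar V_h(x,\tau)=\mathbb E[V_h(x,F)\mid\tau]$. Here $x$ is what the policy remembers, and $\tau$ is what actually happened.

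The *residual* of the candidate is

$$e_h(x,\tau)=\bar V_h(x,\tau)-\sum_z\pi(z\mid x)P(z\mid\tau)\,\bar V_{h+1}(xz,\tau z).$$

A candidate is *exact* if all its residuals vanish. Equivalently, $\bar V_h(x,\tau)$ is the expected cost of $x$ followed by the remaining steps, when $\pi$ continues from memory $x$ and the environment continues from $\tau$. This is the value link condition of [10]. For every candidate, telescoping gives

$$v-J(\pi)=\sum_{h=0}^{H-1}\mathbb E^\pi e_h(\tau_h,\tau_h). \tag{3}$$

To estimate residuals, generate a *continuation* $Y$ at time $h$ by tossing a fair coin.

- On heads, run the probe to get $F$, and set $k_h(x,Y)=2V_h(x,F)$.
- On tails, take a uniform action to get $z$, and run the probe of time $h+1$ to get $F$ (empty if $h+1=H$). Set $k_h(x,Y)=-2A\,\pi(z\mid x)V_{h+1}(xz,F)$.

The way $Y$ is generated does not depend on the candidate. We have $\mathbb E[k_h(x,Y)\mid\tau]=e_h(x,\tau)$ and $|k_h|\le L:=2AB$. In particular, $e_h(x,\cdot)\in\mathcal L_h$.

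Eqn. (3) involves the joint law of memory and environment, which can have exponential dimension. The next lemma replaces it by two mismatched pairs.

**Lemma 2.** *Fix a candidate, a time $h$ and a distribution $\mu$ on $\mathcal H_h$. Let $\tau\sim\mu$, let $Y$ be its continuation, and define*

$$Z(x,y)=\mathbb E\big[k_h(\tau,y)\,k_h(x,Y)\big].$$

*Let $x,\tau'\sim\mu$ be independent, and let $y$ be a continuation of $\tau'$. Then*

$$\mathbb E\,Z(x,y)^2\ \ge\ \big(|\mathbb E_\mu e_h(\tau,\tau)|/d\big)^4.$$

*Proof.* The matrix $R(\tau,\tau')=\sqrt{\mu(\tau)}\,e_h(\tau,\tau')\sqrt{\mu(\tau')}$ has rank at most $d$ and trace $\mathbb E_\mu e_h(\tau,\tau)$. It therefore has an eigenvalue of modulus at least $|\operatorname{tr}R|/d$. The square of this eigenvalue is an eigenvalue of $R^2$, so

$$(|\operatorname{tr}R|/d)^4\le\|R^2\|_F^2=\mathbb E_{x,\tau'}\Big(\mathbb E_\tau\big[e_h(x,\tau)e_h(\tau,\tau')\big]\Big)^2.$$

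The inner expectation equals $\mathbb E[Z(x,y)\mid x,\tau']$. Jensen's inequality finishes the proof. ∎

A failed critic thus supplies a weight $w(\tau)=k_h(\tau,y)$ on histories that exposes its own error. SCRL stores this weight. It then requires later candidates to satisfy $\mathbb E[w(\tau)k_h(x,Y)]\approx0$ for many memories $x$.

### 3.3 Spliced Histories

The memories that matter for a candidate are those its own policy would produce. We cannot run every policy, so we assemble memories from replay.

Let $\pi_0$ be the uniform policy, and let $\pi_1,\dots,\pi_{t-1}$ be the policies chosen before round $t\le T$. To sample from the *replay distribution* $q_h$, pick one of these $t$ policies uniformly, run it for $h-1$ steps, take a uniform action, and record step $h$. Thus

$$q_h(z)=\frac1{At}\sum_{l<t}\mathbb E^{\pi_l}P(z\mid\tau_{h-1}).$$

A *pool of size $n$* holds $n$ samples from each $q_h$, all from separate episodes. Its *splices* $X_h\subseteq\mathcal Z^h$ are all sequences that take their $j$th step from the pool's samples for time $j$. The set $X_0$ contains only the empty sequence.

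For the analysis, fix $\kappa\in(0,1]$ and put $W=AT/\kappa$. Call $z$ *novel* at time $h$ in round $t$ if $At\,q_h(z)\le\kappa\nu_h(z)$.

**Lemma 3.**

*(a) If $z$ is not novel at time $h$, then $P(z\mid\tau)\le Wq_h(z)$ for all $\tau\in\mathcal H_{h-1}$.*

*(b) For $l<t$, we have $\sum_{z\text{ novel}}\mathbb E^{\pi_l}P(z\mid\tau_{h-1})\le\kappa dA$.*

*(c) We have $\sum_{t=1}^T\Pr^{\pi_t}(\text{some step is novel in round }t)\le2dAH$.*

*Proof.* Parts (a) and (b) follow from the definition and Lemma 1(b). For (c), fix $h,z$ and let $I_t=\mathbb E^{\pi_t}P(z\mid\tau_{h-1})$. Then $\Pr^{\pi_t}(z_h=z)\le I_t\le\nu_h(z)$. The step is novel only while $\sum_{l<t}I_l\le\kappa\nu_h(z)$, so the sum of $I_t$ over those rounds is at most $2\nu_h(z)$. Sum over $z$ and $h$. ∎

**Lemma 4.** *Fix $\pi$, $h<H$, $p>0$ and $\mathcal E\subseteq\mathcal Z^h$. Suppose that, with probability at least $p$ under $\pi$, the history $\tau_h$ lies in $\mathcal E$ and has no novel step. Then a fresh pool of size $n$ satisfies $X_h\cap\mathcal E\ne\emptyset$, except with probability at most $He^{-np/(HW)}$.*

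*Proof.* Let $\psi(\tau_j)$ be the conditional probability of the stated event given the first $j$ steps. We build $\tau_j\in X_j$ with $\psi(\tau_j)\ge p(1-j/H)$, starting from the empty sequence.

Given $\tau_j$ with $j<h$, call a possible next step $z$ good if $\psi(\tau_jz)\ge\psi(\tau_j)-p/H$. This threshold is positive, so good steps are not novel. Since $\psi$ is a martingale with values in $[0,1]$, good steps have conditional probability at least $p/H$. By Lemma 3(a), their mass under $q_{j+1}$ is at least $p/(HW)$.

The samples for time $j+1$ are independent of $\tau_j$, so they miss all good steps with probability at most $e^{-np/(HW)}$. Finally, $\psi(\tau_h)>0$ implies $\tau_h\in\mathcal E$. ∎

There are at most $n^H$ splices of each length. Testing all of them adds only about $H\log n$ to the logarithm in a union bound.

### 3.4 Replay World Models

When no critics are given, SCRL builds them from a separate pool $\{z_{h,i}\}$ of size $n_1$. A *replay model* consists of:

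- a matrix $\Gamma_{h,i}\in[-W,W]^{d\times d}$ for each stored step;
- a matrix $M_h\in[0,1]^{d\times d}$ and discriminators $g_{h,1},\dots,g_{h,d}\in\mathcal G\cup\{1\}$ for each $0<h<H$.

All matrix entries are integer multiples of a mesh $\sigma$. For a policy $\pi$, the model imagines futures made of stored steps:

$$\beta_H(x)=c(x)\mathbf 1,\qquad \beta_{h-1}(x)=\frac1{n_1}\sum_{i=1}^{n_1}\pi(z_{h,i}\mid x)\,\Gamma_{h,i}\,\beta_h(xz_{h,i}). \tag{4}$$

Its claim $v$ is the first entry of $\beta_0$, clipped to $[0,1]$. With a fixed rule for ties, its critics are

$$\lambda_h(x)\in\operatorname*{argmin}_{\|\lambda\|_\infty\le3/\alpha}\|M_h\lambda-\beta_h(x)\|_\infty,\qquad V_h(x,F)=\sum_k\lambda_h(x)_k\,g_{h,k}(F). \tag{5}$$

These critics are bounded by $B=3d/\alpha$. The candidates of a round are all pairs of a policy in $\Pi$ and a replay model. Their number is at most

$$K=|\Pi|\,(|\mathcal G|+1)^{dH}\,(3W/\sigma)^{H(n_1+1)d^2}. \tag{6}$$

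A replay model can only repeat observations it has stored. Nevertheless, Appendix B.2 shows that one of these candidates is optimistic and passes every test.

## 4 Guarantees

We first state the guarantees for general environments, then specialize to POMDPs, and finally remove the assumptions one at a time. Throughout, $\varepsilon,\delta\in(0,1)$, and the learner knows valid bounds on the rank and the observability margin.

### 4.1 Arbitrary Policy Classes

**Theorem 1.** *Suppose that the environment has rank at most $d$ and is $\alpha$-observable by $\mathcal G$. Let $\Pi$ be any finite class of history-dependent policies. Using*

$$\operatorname{poly}\!\big(d,A,H,\tfrac1\alpha,\tfrac1\varepsilon,\log\tfrac1\delta\big)\cdot\log(2|\Pi||\mathcal G|)$$

*episodes, SCRL returns $\hat\pi\in\Pi$ such that $J(\hat\pi)\le\min_{\pi\in\Pi}J(\pi)+\varepsilon$ with probability at least $1-\delta$.*

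If critics are supplied, observability is unnecessary, and a single exact candidate is enough.

**Theorem 2.** *Suppose that the environment has rank at most $d$. Let $\Theta$ be a finite class of candidates bounded by $B$, at least one of which is exact. Using $\operatorname{poly}(d,A,H,B,1/\varepsilon,\log(1/\delta))\cdot\log(2|\Theta|)$ episodes, SCRL returns a policy whose cost is at most $\varepsilon$ above that of the best exact candidate, with probability at least $1-\delta$.*

Appendix B proves both theorems.

| Result | Policies | What the learner needs | Episodes |
|---|---|---|---|
| [6, 7, 8] | any memory | class containing the true generative model | polynomial |
| [10] | window of $M$ steps | class containing an exact critic for each policy | exponential in $M$ in general |
| [12] | memoryless | policies only | exponential in the rank |
| Theorem 2 | any memory | class containing an exact critic for the comparator | polynomial |
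| Theorem 1 | any memory | policies and discriminators | polynomial |

Table 1: Guarantees for large observation spaces, each under its own rank and observability conditions.

### 4.2 Latent-State Tasks

Consider a POMDP with $S$ states, a fixed state $s_0$, transitions $s_h\sim\mathbb T_h(\cdot\mid s_{h-1},a_h)$ and emissions $o_h\sim\mathbb O_h(\cdot\mid s_h)$. Let the probe be one uniform action.

Given two distributions on $\mathcal H_{h-1}$, let $\Delta_a\in\mathbb R^S$ be the difference between the laws of $s_h$ that they induce under action $a$. The two means of any response differ by at most

$$\max_a\|\Delta_a\|_1. \tag{7}$$

*A weak classifier is enough.*

**Corollary 1.** *Let $\chi>0$. Suppose that a finite class $\Phi$ contains, for each $h$, a classifier with $\Pr(\phi(o_h)=s\mid s_h=s)\ge\frac12+\chi$ for all $s$. Then Theorem 1 applies with $d=S$, $\alpha=2\chi/(SA)$ and $|\mathcal G|\le SA|\Phi|$.*

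*Proof.* Use the discriminators $\mathbf 1\{a=a',\ \phi(o)=s\}$. The confusion matrix $C$ satisfies $\|C\Delta\|_1\ge\sum_s(2C_{ss}-1)|\Delta_s|\ge2\chi\|\Delta\|_1$. The discriminators' mean differences include all the numbers $(C\Delta_{a'})_s/A$. Compare with (7). ∎

For example, if some classifier in $\Phi$ is right 51% of the time in every state, then any class of recurrent policies with polynomially many bits of parameters is learnable.

*An unnormalized observation function is enough for global optimality.*

**Corollary 2.** *Suppose that $\|\mathbb O_h\Delta\|_1\ge\alpha_0\|\Delta\|_1$ for all $h$ and all $\Delta$ with zero sum, and that $c=\sum_hc_h(o_h)$ with $c_h\in[0,1/H]$. Let a finite class $\mathcal F$ of nonnegative functions contain $f=(f_h)$ with*

$$\mathbb O_h(o\mid s)=f_h(o,s)\,\omega_h(o),$$

*where $\omega_h\ge0$ is arbitrary and unknown. Then $\operatorname{poly}(S,A,H,1/\alpha_0,1/\varepsilon,\log(1/\delta))\cdot\log(2|\mathcal F|)$ episodes suffice to find a policy that is $\varepsilon$-optimal among all history-dependent policies, with probability at least $1-\delta$.*

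The density ratio $p(o\mid s)/p(o)$ that motivates CVRL has this form. The factor $\omega_h$, which carries the complexity of the background, never has to be modeled. The proof is in Appendix B.3.

### 4.3 Ablation Studies

*Low rank alone is not enough.* Dann et al. [12, Theorem 2] construct two-action environments with $O(d)$ hidden states and a policy class of size $(H/d)^d$. For $H\ge219d$, constant accuracy in the total reward requires $\Omega\big(H^{-1}(H/(41d))^{d/2}\big)$ episodes. So the discriminators cannot be dropped from Theorem 1.

*Low rank of the task alone is not enough.* One might hope that distractors need not count toward the rank. The following example rules this out.

Let $H\ge3$ and $N=\lfloor(4/3)^{H-2}\rfloor$. The actions are $0$, $1$ and *peek*. Each of $N$ display channels has secrets $r^j_h$ and keys $k^j_h$ for $1\le h<H$, all independent fair bits drawn anew in each episode. An unknown channel $j^*$ is the task, and the others are distractors.

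1. Step 1 shows $(r^j_1,k^j_1)$ in every channel.
2. For $1<h<H$, an action $a\in\{0,1\}$ shows $k_h^j$ in every channel. Channel $j$ also shows $r^j_h\oplus r^j_{h-1}$ if $a=k^j_{h-1}$.
3. At step $H$, an action $a\in\{0,1\}$ shows only the cost $\mathbf 1\{a\ne r^{j^*}_{H-1}\}$.
4. At any step $h\ge2$, *peek* shows $(r^j_{h-1},k^j_{h-1})$ in every channel and stops the episode with cost 1. All later observations are blank.

The distractor bits are unaffected by the agent, and each is used by at most two adjacent frames. In the *shuffled* version of the example, each frame uses its own independent copy of the distractor bits. In both versions, the policy $\pi^j$ that follows the keys of channel $j$ and reconstructs its final secret has cost 0 when $j=j^*$.

**Theorem 3.** *The shuffled version can be learned from $\operatorname{poly}(H,1/\varepsilon,\log(1/\delta))$ episodes. In the original version, any algorithm whose output has expected cost at most $1/4$ for every $j^*$ needs at least $N/8-1$ episodes, even if it knows everything except $j^*$.*

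*Proof.* In the shuffled version, the state is $(r_h^{j^*},k_h^{j^*})$ or "stopped", so the rank is at most 5. Use the $5N$ discriminators "the action is *peek* and channel $j$ shows $y$", where $y$ is a pair of bits or blank. If two state distributions differ by $\Delta$, responses differ by at most $5\|\Delta\|_\infty$, and some discriminator differs by $\|\Delta\|_\infty/3$. Theorem 1 applies with $\alpha=1/15$ and $\Pi=\{\pi^j\}_{j\le N}$.

In the original version, call channel $j$ *tracked* in an episode if $a_h=k^j_{h-1}$ for all $1<h<H$. Let $n_h$ count the channels matched through step $h$, with $n_1=N$. The keys shown at step $h-1$ are independent of the set of channels matched through that step. The next action matches at most a majority of those channels. Hence

$$\mathbb E[n_h\mid n_{h-1}]\le\tfrac12\big(n_{h-1}+\sqrt{n_{h-1}}\big)\le\tfrac14(3n_{h-1}+1).$$

So any policy tracks at most $1+(3/4)^{H-2}N\le2$ channels in expectation.

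Suppose that an unstopped episode misses the key of channel $j$ at step $h$. Flipping $r^j_h,\dots,r^j_{H-1}$ leaves the history unchanged, so $r^j_{H-1}$ is conditionally uniform. Consider a null environment in which the cost of the final guess is a fresh fair bit. Its transcript can be coupled with that of environment $j^*=j$ so that they agree until $j$ is first tracked.

Run the algorithm for $n$ episodes, and its output for one more. Averaged over $j^*$, the coupling fails with probability at most $2(n+1)/N$. Every policy has cost at least $1/2$ in the null environment. The average expected cost is therefore at least $1/2-2(n+1)/N$, which gives the bound. ∎

## 5 Conclusions

In low-rank environments, the ability to discriminate between predictive states is enough to learn any finite class of policies with memory from polynomially many episodes. Mismatched pairs and spliced sequences take the place of a generative model. Temporal correlation in the background is a separate obstacle, and in the worst case it defeats generative and contrastive methods alike.

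The results have limits. SCRL enumerates exponentially many candidates and splices, and its polynomial has high degree. Theorem 3 relies on a hidden task state, so it does not decide whether polynomially many episodes suffice under correlated distractors when the state is decodable from each frame.

## A Algorithm Details

### A.1 Main Loop

In each round $t=1,\dots,T$, SCRL does the following with fresh episodes.

1. **Form candidates.** For Theorem 1, draw a pool of size $n_1$ and let $\Theta_t$ be the class of Section 3.4. For Theorem 2, let $\Theta_t=\Theta$ and $K=|\Theta|$.
2. **Splice.** Draw an independent pool of size $n_2$, with splices $X_0,\dots,X_{H-1}$.
3. **Test.** For each $1\le l<t$ and $h<H$, draw $n_3$ pairs $(\tau_h,Y)$ with $\tau_h$ generated by $\pi_l$. A candidate $\theta$ survives if the sample mean of $w_{l,h}(\tau_h)\,k_h^\theta(x,Y)$ has magnitude at most $2\eta$ for all such $l,h$ and all $x\in X_h$.
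4. **Select.** Let $\theta_t$ be a survivor with the smallest claim, or any candidate if none survives. Denote its policy by $\pi_t$ and its claim by $v_t$.
5. **Store.** For each $h<H$, run $\pi_t$ for $h$ steps and draw a continuation $y_{t,h}$. Set $w_{t,h}(\tau)=k_h^{\theta_t}(\tau,y_{t,h})$.

Finally, SCRL runs each $\pi_t$ for $n_4$ episodes and returns the one with the lowest average cost.

### A.2 Parameters

Recall that $L=2AB$. Set

$$\gamma=\tfrac12\Big(\frac{\varepsilon}{4dH}\Big)^2,\qquad p=\frac{\gamma^2}{L^4}.$$

Let $D$ be the least positive integer with $2^D>(1+2DdL^4/\gamma^2)^d$, so that $D=O(d\log(dL/\gamma))$. Set

$$\eta=\frac\gamma{5\sqrt D},\qquad \eta_0=\frac\eta{4L},\qquad \kappa=\frac{\eta_0}{dA},$$

$$T_0=\Big\lceil\frac2p\Big(HD+\log\frac4\delta\Big)\Big\rceil,\qquad T=T_0+\Big\lceil\frac{2dAH}p\Big\rceil,\qquad W=\frac{AT}\kappa,\qquad \delta'=\frac\delta{8T},$$

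$$n_2=\Big\lceil\frac{HW}p\log\frac{KH^2}{\delta'}\Big\rceil,\qquad n_3=\Big\lceil\frac{2L^4}{\eta^2}\log\frac{2KTHn_2^H}{\delta'}\Big\rceil,\qquad n_4=\Big\lceil\frac8{\varepsilon^2}\log\frac{8T}\delta\Big\rceil.$$

For replay models, set $\xi=\eta_0/(8dH)$ and $\sigma=\xi/(BH(dW)^H)$. Choose $n_1$ so that

$$\zeta:=4dH\,n_1^H\,e^{-2n_1\xi^2/(dW)^2}\ \le\ \frac{\delta'\eta_0}{3BdAH\,n_2^H}. \tag{8}$$

Although $n_2$ depends on $n_1$ through (6), this choice is possible. Let $\Lambda=\log(2|\Pi||\mathcal G|)$. For $n_1\ge\Lambda$, both $\log K$ and $n_2$ are at most $n_1$ times a polynomial in the remaining parameters. Condition (8) then follows from $n_1\ge C_1\log n_1+C_2$, for polynomials $C_1,C_2$ in those parameters. So $n_1=\operatorname{poly}\cdot\Lambda$ suffices.

The total number of episodes is at most $T(Hn_1+Hn_2+THn_3+H+n_4)$, with $n_1=0$ for Theorem 2. This has the form stated in both theorems.

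## B Proof Details

### B.1 Elimination and Theorem 2

Fix a target cost $J^*$. Call a candidate in round $t$ a *witness* if

$$v\le J^*+\frac\varepsilon4,\qquad \mathbb E^{\pi_l}|e_h(x,\tau_h)|\le\frac\eta L\quad\text{for all }l<t,\ h<H,\ x\in X_h. \tag{9}$$

**Proposition 1.** *Suppose that in each round, conditionally on earlier rounds, $\Theta_t$ contains a witness with probability at least $1-\delta'$. Then $J(\hat\pi)\le J^*+\varepsilon$ with probability at least $1-\delta$.*

The best exact candidate is always a witness for its own cost. Theorem 2 therefore follows from this proposition.

*Proof.* Using Lemma 1(a), define

$$\mathbf e^\theta_h(x)=\big(e_h^\theta(x,\tau^j)\big)_{j\le d},\qquad m_{l,h}=\mathbb E^{\pi_l}\big[w_{l,h}(\tau_h)\,b(\tau_h)\big].$$

Both vectors lie in $[-L,L]^d$. The expectation of the test statistic in Step 3 is $\langle\mathbf e_h^\theta(x),m_{l,h}\rangle$. In round $t$, let

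$$\mathcal E_{\theta,h}=\big\{x\in\mathcal Z^h:\ |\langle\mathbf e_h^\theta(x),m_{l,h}\rangle|>3\eta\text{ for some }1\le l<t\big\}.$$

**The tests are reliable.** The sets $\mathcal E_{\theta,h}$ are determined before Step 2. In each round, each of the following events fails with probability at most $\delta'$:

- A witness exists. This is the hypothesis.
- The conclusion of Lemma 4 holds for all $\theta\in\Theta_t$ and $h<H$ for which the policy of $\theta$ and the set $\mathcal E_{\theta,h}$ meet its premise. This follows from the choice of $n_2$.
- Every test statistic is within $\eta$ of its expectation. This follows from Hoeffding's inequality and the choice of $n_3$.

Call a round *reliable* if all three hold. In a reliable round the witness survives, so $v_t\le J^*+\varepsilon/4$. Also $X_h\cap\mathcal E_{\theta_t,h}=\emptyset$, because $\theta_t$ survives. Hence

$$\Pr^{\pi_t}(\tau_h\in\mathcal E_{\theta_t,h})\le p+\Pr^{\pi_t}(\text{some step is novel}). \tag{10}$$

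**Discoveries are few.** Say that round $t$ makes a *discovery at time $h$* if some $x\notin\mathcal E_{\theta_t,h}$ has $|\langle\mathbf e_h^{\theta_t}(x),m_{t,h}\rangle|\ge\gamma$.

Suppose that there were $D$ discoveries at one time $h$, with vectors $(\mathbf e_s,m_s)$ for $s=1,\dots,D$ in order. Let

$$\Sigma_s=\frac{\gamma^2}{2dL^2}I+\sum_{r<s}m_rm_r^\top.$$

Then $\mathbf e_s^\top\Sigma_s\mathbf e_s\le\gamma^2/2+9\eta^2D\le\gamma^2$. Cauchy–Schwarz gives $m_s^\top\Sigma_s^{-1}m_s\ge1$, so $\det\Sigma_{s+1}\ge2\det\Sigma_s$. Bounding $\det\Sigma_{D+1}$ by its trace yields $2^D\le(1+2DdL^4/\gamma^2)^d$, contradicting the choice of $D$. So in every run, fewer than $HD$ rounds make a discovery.

Call a round *ripe* if, just before Step 5, it has conditional probability at least $p$ of making a discovery. The process

$$2^{-\#\text{rounds with a discovery}}\,(1-p/2)^{-\#\text{ripe rounds}}$$

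is a supermartingale starting at 1. The probability of at least $T_0$ ripe rounds is therefore at most $2^{HD}(1-p/2)^{T_0}\le\delta/4$.

**Inaccurate rounds are ripe.** Consider a reliable round in which $\pi_t$ takes a novel step with probability at most $p$, and $J(\pi_t)-v_t>\varepsilon/4$. By (3), some $h$ has $|\mathbb E^{\pi_t}e_h(\tau_h,\tau_h)|>\varepsilon/(4H)$.

Apply Lemma 2 with $\mu$ the law of $\tau_h$ under $\pi_t$. It gives $\mathbb EZ^2\ge4\gamma^2$. Since $|Z|\le L^2$, we get $\Pr(|Z(x,y)|\ge\gamma)\ge3p$. By (10),

$$\Pr\big(|Z(x,y)|\ge\gamma,\ x\notin\mathcal E_{\theta_t,h}\big)\ge p.$$

The continuation $y_{t,h}$ has the law of $y$, and $Z(x,y_{t,h})=\langle\mathbf e^{\theta_t}_h(x),m_{t,h}\rangle$. So the round is ripe.

**Some round is accurate.** Except with probability $3\delta/8+\delta/4$, all rounds are reliable and fewer than $T_0$ are ripe. By Lemma 3(c), at most $2dAH/p$ rounds take a novel step with probability above $p$. By the choice of $T$, some round is of neither kind. In that round,

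$$J(\pi_t)\le v_t+\varepsilon/4\le J^*+\varepsilon/2.$$

Except with probability $\delta/4$, all final estimates are within $\varepsilon/4$ of their means. The returned policy then has cost at most $J^*+\varepsilon$. ∎

### B.2 Replay Models and Theorem 1

Let $\pi$ be a best policy in $\Pi$, and put $J^*=J(\pi)$. Fix a round and condition on all earlier rounds. By Proposition 1, it suffices to exhibit a witness with probability at least $1-\delta'$. The construction uses the unknown environment, but it only serves to identify a member of $\Theta_t$.

**A truncated target.** Define $u_H(x;\tau)=c(x)$ and

$$u_{h-1}(x;\tau)=\sum_{z\text{ not novel at time }h}\pi(z\mid x)P(z\mid\tau)\,u_h(xz;\tau z). \tag{11}$$

This is the expected cost when any later novel step makes the episode free. Hence each $u_h(x;\cdot)$ is a response, and $u_0\le J^*$.

Let $\rho_h(z\mid\tau)=P(z\mid\tau)/q_h(z)$ if $z$ is not novel, and let it be 0 otherwise. By Lemma 3(a), $0\le\rho_h\le W$. Define $\hat u_H=u_H$ and

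$$\hat u_{h-1}(x;\tau)=\frac1{n_1}\sum_i\pi(z_{h,i}\mid x)\,\rho_h(z_{h,i}\mid\tau)\,\hat u_h(xz_{h,i};\tau z_{h,i}).$$

By (1), $\hat u_h(x;\cdot)\in\mathcal L_h$. By Lemma 1(a), the vectors of anchor values $(\hat u_h(x;\tau^j))_j$ obey recursion (4), with row $j$ of $\Gamma_{h,i}$ equal to

$$\rho_h(z_{h,i}\mid\tau^j)\,b(\tau^jz_{h,i})^\top,$$

where $\tau^j$ is the $j$th anchor of time $h-1$. Take the discriminators from Lemma 1(c), and set $(M_h)_{jk}=\bar g_{h,k}(\tau^j)$ using the anchors of time $h$. Round all entries toward zero to multiples of $\sigma$. Together with $\pi$, this is our candidate.

**Accuracy at a fixed sequence.** Call $x\in\mathcal Z^h$ *bad* if $\max_\tau|\bar V_h(x,\tau)-u_h(x;\tau)|>\eta_0$. We claim that each fixed $x$ is bad with probability at most $\zeta$. No sequence of length $H$ is bad, so let $h<H$.

Consider $x$ and its extensions by stored steps, up to length $H-1$. There are at most $Hn_1^H$ of these. For each such $x'$, of length $j-1$, consider the two averages

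$$\frac1{n_1}\sum_i\pi(z_{j,i}\mid x')\rho_j(z_{j,i}\mid\tau)\,u_j(x'z_{j,i};\tau z_{j,i}),\qquad \frac1{n_1}\sum_i\pi(z_{j,i}\mid x')\rho_j(z_{j,i}\mid\tau).$$

The samples for time $j$ are independent of $x'$, and all terms lie in $[0,W]$. The first average has mean $u_{j-1}(x';\tau)$, and the second has mean at most 1.

By Hoeffding's inequality, except with probability $\zeta$, all these averages are within $\xi/d$ of their means at all anchors. The deviations belong to $\mathcal L_{j-1}$, so they are at most $\xi$ at every history.

Let $E_j$ be the largest value of $|\hat u_j-u_j|$ over all extensions of length $j$ and all histories. The weights are nonnegative, so $E_H=0$ and $E_{j-1}\le\xi+(1+\xi)E_j$. Thus

$$E_h\le(1+\xi)^H-1\le2H\xi.$$

Next consider rounding. In the $\ell_\infty$ operator norm, each $\Gamma_{j,i}$ has size at most $dW$ and changes by at most $d\sigma$. So $\beta_h$ changes by at most $H\sigma(dW)^H\le\xi$. Likewise, $M_h\lambda$ changes by at most $B\sigma\le\xi$ for every feasible $\lambda$.

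Write $\mathbf u=(u_h(x;\tau^j))_j$. The rounded model satisfies $\|\beta_h(x)-\mathbf u\|_\infty\le3H\xi$, which proves the claim for $h=0$. For $h>0$, Lemma 1(c) supplies a feasible $\lambda$ with objective at most $4H\xi$ in (5). The minimizer therefore makes $\bar V_h(x,\cdot)$ differ from $u_h(x;\cdot)$ by at most

$$\xi+4H\xi+3H\xi\le8H\xi$$

at the anchors. By Lemma 1(a), the difference is at most $8dH\xi=\eta_0$ everywhere. This proves the claim.

**Small residuals.** Fix $x\in\mathcal Z^h$ with $h<H$. By the claim and Lemma 1(b),

$$\mathbb E\sum_z\nu_{h+1}(z)\mathbf 1\{xz\text{ is bad}\}\le dA\zeta.$$

By Markov's inequality, except with probability $3BdA\zeta/\eta_0$, this sum is at most $\eta_0/(2B)$ and $x$ is not bad. Since $|\bar V_{h+1}-u_{h+1}|\le2B$ always holds, comparison with (11) then gives, for all $\tau$,

$$|e_h(x,\tau)|\le3\eta_0+\sum_{z\text{ novel at time }h+1}P(z\mid\tau).$$

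By Lemma 3(b), $\mathbb E^{\pi_l}|e_h(x,\tau_h)|\le3\eta_0+\kappa dA=\eta/L$ for all $l<t$.

The second pool is independent of the first and yields at most $Hn_2^H$ splices. By (8), the conclusions above hold for all of them with probability at least $1-\delta'$. In particular, the empty sequence is not bad, so $v\le u_0+\eta_0\le J^*+\varepsilon/4$. This establishes (9) and proves Theorem 1. ∎

### B.3 Corollary 2

Normalize each vector $f_h(o)=f_h(o,\cdot)$ to sum to one, using the uniform vector if it is zero. For the true $f$, we may then take $\omega_h(o)=\sum_s\mathbb O_h(o\mid s)$, which has total mass $S$.

**Discriminators.** Use the at most $ASH|\mathcal F|$ functions $\mathbf 1\{a=a'\}f_h(o,s)$. For the true $f$, their mean differences are the entries of $\Omega\Delta_{a'}/A$, where $\Omega=\sum_o\omega_h(o)f_h(o)f_h(o)^\top$. For $\Delta$ with zero sum, Cauchy–Schwarz gives

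$$\|\Delta\|_1\|\Omega\Delta\|_\infty\ge\Delta^\top\Omega\Delta\ge\frac{\|\mathbb O_h\Delta\|_1^2}S\ge\frac{\alpha_0^2\|\Delta\|_1^2}S.$$

By (7), condition (2) holds with $\alpha=\alpha_0^2/(SA)$.

**Policies.** It remains to find a small class containing an $\varepsilon/2$-optimal policy. Round each transition distribution to a probability vector on a polynomial grid, within $\ell_1$ distance $\varepsilon/(8H)$. This changes the cost of every policy by at most $\varepsilon/8$. We work in the rounded POMDP.

For an unnormalized belief $\mu\in\mathbb R_+^S$ at time $h-1$, let $\mu^a$ be its image under the transition for action $a$. Let $\bar c_h$ be the vector of mean costs in each state, and let $\odot$ denote the entrywise product. The optimal costs satisfy $U_H=0$ and

$$Q_h(\mu,a)=\langle\bar c_h,\mu^a\rangle+\sum_o\omega_h(o)\,U_h\big(f_h(o)\odot\mu^a\big),\qquad U_{h-1}(\mu)=\min_aQ_h(\mu,a).$$

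Each $U_h$ is a minimum of linear functions with coefficients in $[0,1]$. It is therefore positively homogeneous and 1-Lipschitz in $\ell_1$.

Put $\xi'=\varepsilon/(32H^2)$. Sample $n=\operatorname{poly}(S,1/\xi')$ observations from $\omega_h/S$, and round their vectors $f_h(o)$ to a polynomial grid in $[0,1]^S$. Hoeffding's inequality on a net of the simplex shows that some outcome $\varphi_1,\dots,\varphi_n$ satisfies, for all $\mu\in\mathbb R^S_+$,

$$\Big|\frac Sn\sum_iU_h(\varphi_i\odot\mu)-\sum_o\omega_h(o)U_h(f_h(o)\odot\mu)\Big|\le\xi'\|\mu\|_1,\qquad \frac Sn\sum_i\|\varphi_i\odot\mu\|_1\le(1+\xi')\|\mu\|_1.$$

Define $\hat Q$ by the same recursion, using these finite sums and rounding $\bar c_h$ within $\xi'$. Its error per unit mass obeys $E_h\le2\xi'+(1+\xi')E_{h+1}$ with $E_{H+1}=0$, so it is at most $4H\xi'$.

Consider the policy that updates its belief with $f$ and the rounded transitions, and then minimizes $\hat Q$. It acts arbitrarily if the update has zero mass. In the rounded POMDP its beliefs are exact, so it loses at most $8H\xi'$ per step and $\varepsilon/4$ in total. It is therefore $\varepsilon/2$-optimal in the true POMDP.

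This policy is specified by $f$ and polynomially many grid values. Let $\Pi$ contain all policies so specified. Then $\log|\Pi|\le\log|\mathcal F|+\operatorname{poly}(S,A,H,1/\varepsilon)$, and Theorem 1 with accuracy $\varepsilon/2$ completes the proof. ∎
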